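# Lead-lag relationships below the sampling interval: a log log n law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-scale model of Hayashi and Koike, two Brownian motions have a separate correlation and lead-lag time on each dyadic frequency band. The existing estimation theory deletes the bands above the Nyquist frequency. We keep them and ask how many can be recovered from observations on a regular grid of $n$ points when all parameters are unknown. The answer is of exact order $\log\log n$. Under positive Hölder volatilities and randomly missing observations, the lead-lag times of the first $(\frac1{30}+o(1))\log_2\log n$ such bands can be estimated to within their own time scales, provided that their correlations stay away from zero. Beyond $0.86\log_2\log n$ bands, a perfectly correlated band can be masked by arbitrarily weak correlations at other scales, so that the data are indistinguishable from two independent Brownian motions.

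## 1 Introduction

Traders act at very different speeds, and the fastest of them may outrun the clock by which prices are recorded. Hence a lead-lag relationship can live at a time scale shorter than the sampling interval. This paper studies whether such a relationship can be separated from those at other scales.

For a single lead-lag time common to all scales, Hoffmann, Rosenbaum and Yoshida [7] constructed an estimator whose accuracy is essentially the sampling interval. Koike [8] showed in a Gaussian setting that a lag much shorter than this interval can be estimated. Minimax bounds for lead-lag times between point processes have recently been obtained in [13].

To describe many scales at once, Hayashi and Koike [5] introduced a Gaussian process $B=(B^1,B^2)$ with stationary increments, whose components are standard Brownian motions and whose cross-spectral density is

$$
f(\lambda)=\sum_{j}R_je^{-\sqrt{-1}\theta_j\lambda}1_{\Lambda_j}(\lambda),\qquad \Lambda_j=\{\lambda:2^j\pi<|\lambda|\le 2^{j+1}\pi\}. \tag{1}
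$$

Here $R_j$ and $\theta_j$ are the correlation and the lead-lag time at the time scale $2^{-j}$. In [6] they constructed wavelet estimators from non-synchronous data with time resolution $\tau_N=2^{-N-1}$. These estimate the lag of a band lying a fixed number of octaves below the Nyquist frequency $\pi/\tau_N$ with an error of order $\tau_N$.

Both papers truncate (1) at the Nyquist frequency. The reason given in [5, Section 2.3] is that the finer components are not identifiable. For an unrestricted spectrum this is the usual aliasing problem. We show that the situation is different for (1): the law of the process sampled on the grid determines every band.

Our main contribution is to determine the order of the number of bands that can be estimated. Let $n\asymp2^N$ be the number of grid points, and consider a band with time scale $\tau_NN^{-\kappa}$ whose correlation stays away from zero. The parameters of all other bands are unknown.

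- If $0\le\kappa\le1/30$, its lag can be estimated with an error negligible relative to that time scale. This holds under positive Hölder volatilities and Lo–MacKinlay sampling.
- If $\kappa\ge0.36$, no estimator based on the grid has an error uniformly of the order of that time scale. There is a market in which the first asset leads at every scale, and which cannot be told apart from the market with all lags reversed.
- If $\kappa\ge0.86$, no such estimator is uniformly consistent.

So the range of levels treated in [6] can be extended by order $\log N\asymp\log\log n$, and by no more. We do not determine the optimal constant. We are not aware of an earlier upper or lower bound for these bands.

Identification under aliasing has been studied for finite-dimensional models, for example by Hansen and Sargent [4]. Here there are infinitely many nuisance parameters, and the lags may be $n$ grid steps apart. The problem becomes one of extrapolating a function of exponential type of order $n$, for which results on band-limited extrapolation such as [1] are too weak. The Turán–Nazarov inequality [11] does not depend on the size of the lags, but it loses a large constant factor per term, whereas the weights of successive bands decay only by the factor 2.

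Instead, we continue a Laplace transform across the real axis, between its singularities. This idea comes from the quasi-analyticity of series of simple fractions (see Carleman [2]). We make it quantitative with the logarithmic energy inequality familiar from Moser [10]. The lower bound combines two other classical devices: flat exponential series with sparse frequencies (cf. Mandelbrojt [9]), and high-order differences as least favourable signals (cf. Donoho [3]). The additional work is to realize them with one band of (1) per term and with correlations in $[-1,1]$.

Section 2 describes the setting and Section 3 constructs the estimators. Section 4 states the results and Section 5 concludes. The proofs are in Section 6, apart from a lemma from potential theory, which is proved in the Appendix.

## 2 Setting

Fix $T,\delta>0$ and set $n=\lfloor(T+\delta)/\tau_N\rfloor$. Let $\Theta$ be the set of sequences $\vartheta=(R_j,\theta_j)_{j\in\mathbb Z}$ with $R_j\in[-1,1]$ and $\theta_j\in(-\delta,\delta)$. We count levels from the Nyquist frequency, and let $B$ have the cross-spectral density

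$$
f_N(\lambda)=\sum_{j\in\mathbb Z}R_je^{-\sqrt{-1}\theta_j\lambda}1_{\Lambda_{N+1+j}}(\lambda).
$$

This means that, for real $g_1,g_2\in L^2(\mathbb R)$,

$$
E\Big[\int g_1\,dB^1\int g_2\,dB^2\Big]=\frac1{2\pi}\int(\mathcal Fg_1)\overline{(\mathcal Fg_2)}f_N\,d\lambda,\qquad (\mathcal Fg)(\lambda)=\int g(t)e^{-\sqrt{-1}\lambda t}dt.
$$

Such a process exists by [5, Proposition 2]. Level $j$ has time scale $2^{-j}\tau_N$, and $\theta_j>0$ means that the first asset leads. Our level $-j$ is level $j$ of [6], where $R_j=0$ is assumed for all our levels $j\ge0$.

The log prices are

$$
X^\nu_t=\int_0^t\sigma^\nu_s\,dB^\nu_s,\qquad \nu=1,2,
$$

where $\sigma^\nu$ is adapted to a filtration for which $B^\nu$ is a Brownian motion. Each $X^\nu$ is observed on a subset of the grid $\{k\tau_N:0\le k\le n\}$. The subsets are independent of $(B,\sigma^1,\sigma^2)$.

We write

$$
e(x)=e^{2\pi\sqrt{-1}x},\qquad s(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2,\qquad u_j=\theta_j/\tau_N,
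$$

and recall that $\sum_{k\in\mathbb Z}s(x+k)=1$. The standardized increments $Z^\nu_k=\tau_N^{-1/2}(B^\nu_{(k+1)\tau_N}-B^\nu_{k\tau_N})$ have the cross-correlations

$$
\rho_\vartheta(l):=E[Z^1_kZ^2_{k+l}]=\sum_jR_j\int_{2^{j-1}<|x|\le2^j}s(x)e((l-u_j)x)\,dx. \tag{2}
$$

Equivalently, $\rho_\vartheta(l)=\int_0^1\Phi_\vartheta(x)e(lx)\,dx$, where

$$
\Phi_\vartheta(x)=\sum_jR_j\sum_{k:\,2^{j-1}<|x+k|\le2^j}s(x+k)e(-u_j(x+k)) \tag{3}
$$

is the aliased cross-spectrum.

## 3 Construction of the estimators

The estimators of [6] isolate a level by a band-pass filter. By (3), the levels $j\ge0$ are folded onto the frequencies of the coarser levels, so a filter cannot separate them. We therefore fit all levels jointly.

We first remove the volatilities by taking signs. Let $\Delta_kX^\nu=X^\nu_{(k+1)\tau_N}-X^\nu_{k\tau_N}$, and let $o^\nu_k$ be the indicator that both endpoints of this increment are observed. For $|l|\le n':=\lfloor(\delta+T/2)/\tau_N\rfloor$, set

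$$
\widehat\rho(l)=\sin\left(\frac\pi2\cdot\frac{\sum_ko^1_ko^2_{k+l}\,\mathrm{sgn}(\Delta_kX^1\,\Delta_{k+l}X^2)}{1\vee\sum_ko^1_ko^2_{k+l}}\right).
$$

Next, enumerate a countable subset of $\Theta$ that is dense in the product topology. Let $\widehat\vartheta=(\widehat R_j,\widehat\theta_j)_j$ be its first element satisfying

$$
\max_{|l|\le n'}|\rho_{\widehat\vartheta}(l)-\widehat\rho(l)|\le\inf_{\vartheta\in\Theta}\max_{|l|\le n'}|\rho_\vartheta(l)-\widehat\rho(l)|+\tau_N. \tag{4}
$$

It exists because each $\rho_\vartheta(l)$ is continuous in $\vartheta$. The estimator serves to establish what is statistically possible, and we make no claim about its computational cost.

## 4 Asymptotic theory

We measure the discrepancy at level $j$ by

$$
d_j(\vartheta,\vartheta')=|R_j-R_j'|+|R_j|\min\{1,|\theta_j-\theta_j'|/\tau_N\}.
$$

The first result is a deterministic stability estimate.

**Theorem 1.** *For every integer $j_0\le-1$ there is a constant $S_0$, depending only on $j_0$, with the following property. If $S\ge S_0$ is an integer and $\vartheta,\vartheta'\in\Theta$ satisfy $\|\rho_\vartheta-\rho_{\vartheta'}\|_{\ell^2}\le e^{-S}$, then*

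$$
d_j(\vartheta,\vartheta')\le\exp(-S^{0.07})\qquad\text{for all } j\ge j_0 \text{ with } 2^j\le S^{0.035}.
$$

*In particular, the law of $(B_{k\tau_N})_{k\in\mathbb Z}$ determines every $R_j$, and every $\theta_j$ for which $R_j\ne0$.*

For estimation we fix $K\ge1$, $\gamma\in(0,1]$ and $\pi_1,\pi_2\in[0,1)$, and impose the following conditions.

**Assumption 1.** Almost surely, $K^{-1}\le\sigma^\nu_t\le K$ and $|\sigma^\nu_t-\sigma^\nu_s|\le K|t-s|^\gamma$ for all $s,t$ and $\nu$.

**Assumption 2.** The observation of $X^\nu$ at each grid point is missing with probability $\pi_\nu$, independently across grid points and assets.

Assumption 2 is the Lo–MacKinlay scheme used in the simulations of [6]. Below, suprema over $\vartheta$ also range over the volatilities allowed by Assumption 1.

**Theorem 2.** *Under Assumptions 1–2, for every fixed $j_0\le-1$,*

$$
\sup_{\vartheta\in\Theta}P\left(\max_{j_0\le j\le\frac1{30}\log_2N}d_j(\vartheta,\widehat\vartheta)>\exp(-N^{1/15})\right)\to0\qquad(N\to\infty).
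$$

Now we turn to the lower bound. Let $P_\vartheta$ be the law of $(B_{k\tau_N})_{k=0}^n$, and let $P_0$ be this law for two independent Brownian motions. Set

$$
\kappa_d=\frac{\pi}{2\arctan\big(\pi/(d\log4)\big)}-1,\qquad d=1,2,
$$

so that $\kappa_1\approx0.3597$ and $\kappa_2\approx0.8530$.

**Theorem 3.** *Fix $A\in\mathbb N$ and $\varepsilon\in(0,1)$, and let $j=j_N$ be integers with $2^j\ge N^\kappa$. The following statements hold for all sufficiently large $N$.*

*(a) If $\kappa>\kappa_1$, there is $\vartheta^+=(R_i,\theta_i)_i\in\Theta$, depending on $N$, such that*

$$
R_j=1,\qquad\sum_{i\ne j}|R_i|\le\varepsilon, \tag{5}
$$

*all $\theta_i$ are positive, $2^j\theta_j/\tau_N\to\infty$, and $\vartheta^-=(R_i,-\theta_i)_i$ satisfies $\|P_{\vartheta^+}-P_{\vartheta^-}\|_{TV}\le\tau_N^A$.*

*(b) If $\kappa>\kappa_2$ and $\theta^*\in(-\delta,\delta)$ is fixed, there is $\vartheta\in\Theta$ satisfying (5), $|\theta_j-\theta^*|\le\tau_N$ and $\|P_\vartheta-P_0\|_{TV}\le\tau_N^A$.*

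Together, Theorems 2 and 3 give the law announced in the title.

**Corollary 1.** *Suppose that Assumptions 1–2 hold. Fix $r\in(0,1]$, let $j=j_N\ge0$, and set $\Theta_j=\{\vartheta\in\Theta:|R_j|\ge r\}$.*

*(a) If $j\le\frac1{30}\log_2N$, then $2^j\tau_N^{-1}(\widehat\theta_j-\theta_j)\to^p0$ uniformly over $\Theta_j$.*

*(b) If $j\ge0.36\log_2N$, then for all estimators $\widetilde\theta_N$ and every $C>0$,*

$$
\liminf_{N\to\infty}\sup_{\vartheta\in\Theta_j}P(|\widetilde\theta_N-\theta_j|>C2^{-j}\tau_N)\ge\tfrac12.
$$

*(c) If $j\ge0.86\log_2N$, then the same holds with $C2^{-j}\tau_N$ replaced by any fixed $\delta'\in(0,\delta)$.*

**Remark 1.** The obstruction is cancellation between scales. On its own, level $j$ of the examples in Theorem 3 has $\|\rho\|_{\ell^2}\ge c4^{-j}$ (see Lemma 2). When $2^j\asymp N^\kappa$, this is far above the sampling error $n^{-1/2}$. Thus, while [6] finds that separating several lead-lag relationships leaves its convergence rate unchanged, the need to separate them is decisive above the Nyquist frequency.

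**Remark 2.** Theorem 3 applies to any sampling scheme contained in the grid. Since $A$ is arbitrary, pooling polynomially many independent trading days does not help. The theorem does not cover off-grid schemes such as Poisson sampling, which can be free of aliasing [12].

Finally, the finer levels cannot be ignored even if one is interested only in the levels studied in [6].

**Proposition 1.** *Suppose that $\sigma^1=\sigma^2\equiv1$ and that every grid point is observed. Let $\theta\in(0,\delta)$ be a dyadic rational. Let $(R_{-1},\theta_{-1})=(1/10,-\theta)$, $(R_0,\theta_0)=(1,\theta)$ and $R_j=0$ otherwise. Consider the estimator of $\theta_{-1}$ from [6], with filter length $L\to\infty$ and search grid $\{l\tau_N:|l|\le\Gamma_N\}$, where $(\Gamma_N+L)\tau_N<\delta$ and $\Gamma_N\tau_N\to\delta$. This estimator converges in probability to $-\theta_{-1}$.*

## 5 Conclusion

The scales finer than the sampling interval are identifiable in model (1), but only order $\log\log n$ of them can be estimated uniformly from a grid of $n$ points. Under Assumptions 1–2, the finest time scale at which a lag can be estimated to within that scale lies between $\tau_NN^{-0.36}$ and $\tau_NN^{-1/30}$, up to constant factors. The exact exponent remains open. We have also not tried to optimize the accuracy at a fixed level.

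## 6 Proofs

For $j\ge1$, set

$$
\mathcal K_j=\{k\in\mathbb Z:2^{j-1}<|k+\tfrac12|<2^j\},\qquad a_{j,u}(x)=\sum_{k\in\mathcal K_j}\frac{e(-uk)}{(x+k)^2}.
$$

The set $\mathcal K_j$ has $2^j$ elements. For $x\in(0,1)$, the inner sum in (3) at level $j\ge1$ equals

$$
\sum_{k\in\mathcal K_j}s(x+k)e(-u(x+k))=\frac{\sin^2\pi x}{\pi^2}\,e(-ux)\,a_{j,u}(x) \tag{6}
$$

with $u=u_j$. The identity (6) itself holds for all real $x$, by continuity at the integers.

### 6.1 Proof of Theorem 1

Fix an integer $q\in[j_0,-1]$. It suffices to prove the bound for $j=q$ and for $1\le2^j\le S^{0.035}$. In this subsection, positive constants $c,C$ depend only on $j_0$, and $S$ is large.

*Step 1: Unfolding.* Let $x_0$ be the midpoint of $I=(2^{q-1},2^q)$. Set $\mathcal K_q=\{0\}$ and $\mathcal K_0=\{-1\}$, so that $\mathcal K_q,\mathcal K_0,\mathcal K_1,\dots$ partition $\mathbb Z$. For all $x\in\mathbb R$, define

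$$
D_j(x)=R_je(-u_jx)-R_j'e(-u_j'x),\qquad G(x)=\sum_{j\in\{q,0,1,\dots\}}\ \sum_{k\in\mathcal K_j}s(x+k)D_j(x+k).
$$

On $I$ we have $G=\Phi_\vartheta-\Phi_{\vartheta'}$. Parseval's identity therefore gives

$$
\|G\|_{L^2(I)}\le e^{-S}. \tag{7}
$$

On the other hand, near $x=-k$ with $k\in\mathcal K_j$, the function $G$ is dominated by level $j$. Our task is to carry (7) to these points.

*Step 2: Truncation.* Write $x=x_0+y$. For $j\ge1$ and complex $|y|\le2^{j-2}$, we have $|a_{j,u}(x_0+y)|\le2^{4-j}$. So the Taylor coefficients $c_r$ of this function of $y$ satisfy

$$
|c_r|\le2^{4-j}(4\cdot2^{-j})^r. \tag{8}
$$

We obtain a function $g(y)$ from $G(x_0+y)$ as follows.

- The levels with $2^j\le S^2$ are kept unchanged.
- For $2\log_2S<j\le S$, the factor $a_{j,u}(x_0+y)$ in (6) is replaced by $\sum_{r<S}c_ry^r$, for both $u=u_j$ and $u=u_j'$.
- The levels $j>S$ are deleted.

Then $g$ has polynomial growth. By (8) and the inequality $r!\le S^r$ for $r<S$,

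$$
|g(y)-G(x_0+y)|\le C2^{-S}\quad(|y|\le S),\qquad|g(y)|\le Ce^{|y|}\quad(y\in\mathbb R). \tag{9}
$$

*Step 3: The Laplace transform.* Define

$$
F(z)=\int_0^\infty g(y)e(zy)\,dy\quad(\Im z>0),\qquad F(z)=-\int_{-\infty}^0g(y)e(zy)\,dy\quad(\Im z<0).
$$

For real $\xi$, both formulas send $y^re(-\xi y)$ to $r!\{-2\pi\sqrt{-1}(z-\xi)\}^{-r-1}$. We use this to continue $F$ across most of the real axis.

First consider an unchanged term $s(x+k)e(-u(x+k))$. Since $s(x)=\int_{-1}^1(1-|t|)e(-tx)\,dt$, it has the form $\int e(-\xi y)\,\mu(d\xi)$ for a complex measure $\mu$ of total variation one on $[u-1,u+1]$. Its transform is holomorphic and bounded by $C/|z-u|$ on $|z-u|>2$. There are $O(S^2)$ such terms, but they involve only $O(\log S)$ values of $u$.

Next consider a modified term. Expanding $\sin^2\pi x$ writes it as a combination, with bounded coefficients, of the three functions $e(-\xi y)\sum_{r<S}c_ry^r$, $\xi\in\{u-1,u,u+1\}$. By (8), $|c_r|r!\le2^{4-j}(4S2^{-j})^r$. Hence each of the three transforms is holomorphic and bounded by $C2^{-j}/|z-\xi|$ on $|z-\xi|>2S2^{-j}$.

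Consequently, $F$ is holomorphic outside a finite union $\mathcal E$ of closed discs with real centres. There are $O(\log S)$ discs of radius 2, and six discs of radius $2S2^{-j}$ for each $j\in(2\log_2S,S]$. With $Y=S^{1/30}/2$, the above bounds give

$$
|F|\le S^3\ \text{ on }\mathbb C\setminus\mathcal E,\qquad\|F(\cdot\pm\sqrt{-1}Y)\|_{L^{3/2}(\mathbb R)}\le S^3. \tag{10}
$$

Since $6/\log2<8.66$, the radii $r_m$ of the discs satisfy

$$
\sum_m\frac1{\log(S^{1/60}/(2r_m))}\le C+\sum_{2\log_2S<j\le S}\frac6{(j-\log_2S)\log2}\le8.7\log S. \tag{11}
$$

*Step 4: Propagation of smallness.* Let $\varepsilon_0$ be the absolute constant of Lemma A.1. Split the integrals defining $F$ at $|y|=|I|/2$. By (7) and (9), we obtain $|F(z)|\le e^{-cS}$ whenever $|\Im z|\ge\varepsilon_0S$. On $\mathbb C\setminus\mathcal E$, set

$$
v(z)=\min\Big\{S,\ 1+\log\frac{S^3}{|F(z)|},\ 1+\log\frac{S^3}{|F(\bar z)|}\Big\}.
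$$

This function is superharmonic, locally Lipschitz, at least 1, and invariant under conjugation. Moreover, $v\ge cS$ for $|\Im z|\ge\varepsilon_0S$. By (11) and Lemma A.1, $v\ge cS^{0.072}$ on the line $\Im z=Y$. Therefore,

$$
\sup_{\xi\in\mathbb R}|F(\xi\pm\sqrt{-1}Y)|\le\exp(-cS^{0.072}).
$$

Using Plancherel's identity, the inequality $\|F\|_2^2\le\|F\|_\infty^{1/2}\|F\|_{3/2}^{3/2}$ on both lines, and (10), we get

$$
\int_{\mathbb R}|g(y)|^2e^{-4\pi Y|y|}dy\le\exp(-cS^{0.072}).
$$

Since $0.035+1/30<0.072$, this and (9) yield

$$
\int_{|y|\le2S^{0.035}}|G(x_0+y)|^2dy\le h^5,\qquad h:=\exp(-c'S^{0.072}), \tag{12}
$$

for some $c'>0$ depending only on $j_0$.

*Step 5: Recovery of the parameters.* Let $j$ be one of the levels under consideration and take $k\in\mathcal K_j$, so that $|k|\le S^{0.035}$. For $t\in[0,h]$,

$$
|G(t-k)-s(t)D_j(t)|\le2(1-s(t))\le Ch^2.
$$

Hence (12) gives $h^{-1}\int_0^h|D_j(t)|^2dt\le Ch^4$. Put $w=u_j-u_j'$ and $\bar e=h^{-1}\int_0^he(-wt)\,dt$. Then $|\bar e|^2=s(wh)$, and

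$$
\frac1h\int_0^h|D_j(t)|^2dt=|R_j\bar e-R_j'|^2+R_j^2\{1-s(wh)\}.
$$

We have $1-s(wh)\ge c(1\wedge|w|h)^2$, so $|R_j|(1\wedge|w|h)\le Ch^2$. Thus $|R_j|(1\wedge|w|)\le Ch$. Since $|1-\bar e|\le C(1\wedge|w|h)$, we also get $|R_j-R_j'|\le Ch^2$. Consequently,

$$
d_j(\vartheta,\vartheta')\le Ch\le\exp(-S^{0.07}).
$$

The last claim of the theorem follows by letting $S\to\infty$ for each $j_0$. ∎

### 6.2 Proof of Theorem 2

Constants may now depend on $T,\delta,K,\gamma,\pi_1,\pi_2$.

**Lemma 1.** *Under Assumptions 1–2, $\max_{|l|\le n'}|\widehat\rho(l)-\rho_\vartheta(l)|\le\tau_N^{\gamma/6}$ with probability tending to one, uniformly in $\vartheta$ and the volatilities.*

**Proof.** For each $|l|\le n'$, there are at least $cn$ even integers $k$ with $0\le k,k+l<n$. The corresponding products $o^1_ko^2_{k+l}$ are independent with mean $(1-\pi_1)^2(1-\pi_2)^2$. By Hoeffding's inequality, all the denominators in the definition of $\widehat\rho$ exceed a constant multiple of $n$, with probability tending to one.

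Set $\eta=\tau_N^{\gamma/5}$ and $\varphi(x)=(-1)\vee(x/\eta)\wedge1$. By the Itô isometry and Assumption 1,

$$
\Delta_kX^\nu=\tau_N^{1/2}\sigma^\nu_{k\tau_N}(Z^\nu_k+\epsilon^\nu_k),\qquad E[(\epsilon^\nu_k)^2]\le K^4\tau_N^{2\gamma}.
$$

Therefore,

$$
E|\mathrm{sgn}(\Delta_kX^\nu)-\varphi(Z^\nu_k)|\le2P(|Z^\nu_k|\le\eta)+2P(|\epsilon^\nu_k|>\eta)\le C\eta.
$$

Replace each numerator by $V_l=\sum_ko^1_ko^2_{k+l}\varphi(Z^1_k)\varphi(Z^2_{k+l})$. Simultaneously for all $l$, the change is at most $\sum_{\nu,k}|\mathrm{sgn}(\Delta_kX^\nu)-\varphi(Z^\nu_k)|$, which has mean $O(n\eta)$.

Given the sampling times, $V_l$ is a $\sqrt{2n}/\eta$-Lipschitz function of a Gaussian vector whose covariance matrix has operator norm at most 2. By Gaussian concentration [14], it deviates from its conditional mean by more than $n\eta$ with probability at most $2\exp(-cn\eta^4)$. Since $n\eta^4\ge cn^{1/5}$, a union bound over $l$ applies.

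Finally, the arcsine identity for Gaussian signs gives

$$
E[\varphi(Z^1_k)\varphi(Z^2_{k+l})]=\frac2\pi\arcsin\rho_\vartheta(l)+O(\eta).
$$

Thus the maximum in the lemma is $O_p(\eta)$ uniformly, and $\eta=o(\tau_N^{\gamma/6})$. ∎

**Proof of Theorem 2.** The function $s$ has bounded variation. So the $j$-th integral in (2) is bounded by $C\min\{2^{-|j|},|l-u_j|^{-1}\}$, and

$$
|\rho_\vartheta(l)|\le C\sum_j2^{-|j|/4}(1+|l-u_j|)^{-3/4}.
$$

Hence, uniformly over $\Theta$, we have $\|\rho_\vartheta\|_{\ell^{3/2}}\le C$ and $|\rho_\vartheta(l)|\le C\tau_N^{3/4}$ for $|l|>n'$.

On the event of Lemma 1, (4) now gives $\|\rho_{\widehat\vartheta}-\rho_\vartheta\|_{\ell^\infty}\le C\tau_N^{\gamma/6}$. Interpolating with the $\ell^{3/2}$ bound, we obtain for large $N$

$$
\|\rho_{\widehat\vartheta}-\rho_\vartheta\|_{\ell^2}\le C\tau_N^{\gamma/24}\le e^{-S},\qquad S=\lfloor\gamma N/40\rfloor.
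$$

Since $S^{0.035}\ge N^{1/30}$ and $S^{0.07}\ge N^{1/15}$ for large $N$, Theorem 1 completes the proof. ∎

### 6.3 Proof of Theorem 3

For $i\ge1$, set

$$
W_{i,u}(y)=\sum_{k\in\mathcal K_i}\frac{e(-u(y+k+\frac12))}{(y+k+\frac12)^2}.
$$

By (6), a level $i$ with correlation $R$ and lag $u\tau_N$ contributes $R\pi^{-2}\cos^2(\pi y)W_{i,u}(y)$ to $\Phi_\vartheta(\frac12+y)$ for $|y|<\frac12$. The set $\mathcal K_i+\frac12$ is symmetric, so $W_{i,-u}(y)=W_{i,u}(-y)$. We will construct a combination of these functions with a zero of very high order at $y=0$.

**Lemma 2.** *Let $u$ be an odd multiple of $2^{-i-1}$. Then $W_{i,u}(0)$ is real and*

$$
4^{-i}\le|\sin(\pi u)\,W_{i,u}(0)|\le8\cdot4^{-i}.
$$

*Moreover, $W_{i,u}(y)/W_{i,u}(0)=e(-uy)\sum_{r\ge0}\beta_ry^r$ for $|y|<2^{i-1}$, where $\beta_0=1$, the numbers $(\sqrt{-1})^r\beta_r$ are real, and $|\beta_r|\le8(r+1)2^{-(i-1)r}$.*

**Proof.** Put $b=2^{i-1}$, $w_k=(k+\frac12)^{-2}$ and $s_k=\sin2\pi uk$. Summation by parts gives

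$$
\sin(\pi u)W_{i,u}(0)=\sum_{k=b}^{2b-1}w_k(s_{k+1}-s_k)=w_{2b-1}s_{2b}-w_bs_b+\sum_{k=b+1}^{2b-1}(w_{k-1}-w_k)s_k.
$$

By the choice of $u$, $|s_b|=1$ and $s_{2b}=0$. Hence the absolute value is at least $w_b-(w_b-w_{2b-1})\ge4^{-i}$.

Expanding $(y+k+\frac12)^{-2}$ shows that

$$
W_{i,u}(0)\beta_r=(-1)^r(r+1)\sum_{k\in\mathcal K_i}e(-u(k+\tfrac12))(k+\tfrac12)^{-2-r}.
$$

By symmetry, the sum is real for even $r$ and purely imaginary for odd $r$. Abel's inequality, applied to each half of $\mathcal K_i$, bounds its modulus by $2b^{-2-r}/|\sin\pi u|$. This proves the remaining claims. ∎

**Lemma 3.** *Let $p>1$ and $0<\mu<\pi\cot(\pi/(2p))$. For $h>0$ and $Q\in\mathbb N$, define*

$$
t^0_m=\mathrm{sgn}(m)\,h|m|^p,\qquad\omega^0_m=\prod_{k\ne m}(t^0_m-t^0_k)^{-1},
$$

*where the indices range over $\{\pm1,\dots,\pm Q\}$. Then $|\omega^0_m/\omega^0_1|\le Ce^{-\mu|m|}$, where $C$ depends only on $p$ and $\mu$.*

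**Proof.** By symmetry we may take $m>0$. Pairing the indices $\pm k$ gives

$$
|\omega^0_m/\omega^0_1|=m^p\,\Pi_1/\Pi_m,\qquad\Pi_m=\prod_{1\le k\le Q,\,k\ne m}|1-(m/k)^{2p}|.
$$

The factors with $k>m$ are less than one. So $\Pi_1\le1$, and $\Pi_m$ is at least the corresponding infinite product $\Pi_m^\infty>0$. The function $\log|1-x^{-2p}|$ is integrable and monotone on each of $(0,1)$ and $(1,\infty)$. Its Riemann sums therefore converge:

$$
\frac1m\log\Pi_m^\infty\to\int_0^\infty\log|1-x^{-2p}|\,dx=2p\ \mathrm{p.v.}\!\int_0^\infty\frac{dx}{1-x^{2p}}=\pi\cot\frac\pi{2p}.
$$

This proves the lemma. ∎

**Proof of Theorem 3.** Let $d=1$ in case (a) and $d=2$ in case (b). Choose $p$ with $1+\kappa_d<p<1+\kappa$. By the definition of $\kappa_d$, we can choose $\mu$ with

$$
d\log4<\mu<\pi\cot\frac\pi{2p}.
$$

Set $Q=(A+1)N$ and $h=Q^{1-p}/10$. Let $M$ be a positive integer, to be chosen independently of $N$. Constants $C$ below depend on neither $M$ nor $N$, and the estimates hold for $N$ large depending on $M$. Since $p-1<\kappa$,

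$$
\epsilon_N:=2^{M-j}h^{-1}\log Q\to0. \tag{13}
$$

*Step 1: Levels and lags.* We assign a level $i_m$ to each $m\in\{\pm1,\dots,\pm Q\}$. Set $i_1=j$, and list the set $\{j-M,j-M+1,\dots\}\setminus\{j\}$ in increasing order.

- In case (a), assign its elements successively to $m=2,3,\dots,Q$, and set $i_{-m}=i_m$.
- In case (b), assign them successively to $m=-1,2,-2,\dots,Q,-Q$.

In both cases,

$$
j-M\le i_m\le j-M+d|m|\quad\text{if } i_m\ne j,\qquad\sum_m2^{-i_m}\le C2^{M-j}. \tag{14}
$$

Let $t_m$ be an odd multiple of $2^{-i_m-1}$ nearest to $t^0_m$, with $t_{-m}=-t_m$ in case (a). Write $W_m=W_{i_m,t_m}$ and $\omega_m=\prod_{k\ne m}(t_m-t_k)^{-1}$. The points $t^0_m$ are $h$-separated, and each is moved by at most $2^{M-j}$. Hence, by (13),

$$
\Xi:=\max_m\sum_{k\ne m}\frac1{|t_m-t_k|}\le\frac{C\log Q}h,\qquad\max_m\Big|\log\frac{\omega_m}{\omega^0_m}\Big|\le C\epsilon_N,\qquad\max_m|t_m|\le\frac Q8. \tag{15}
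$$

*Step 2: A perturbed divided difference.* Let $\mathsf D=\frac{\sqrt{-1}}{2\pi}\frac d{dy}$. For a real polynomial $P$, define

$$
\mathcal L_m(P)=\frac{(P(\mathsf D)W_m)(0)}{W_m(0)}=\sum_{r\ge0}\beta_{m,r}\Big(\frac{\sqrt{-1}}{2\pi}\Big)^rP^{(r)}(t_m),
$$

where $\beta_{m,r}$ are the coefficients from Lemma 2. This is a real number. We look for real $c_m$ such that

$$
\sum_mc_m\mathcal L_m(P)=\text{the coefficient of }z^{2Q-1}\text{ in }P(z)\qquad(\deg P\le2Q-1). \tag{16}
$$

The monic polynomials $P_k(z)=\prod_{l\ne k}(z-t_l)$ form a basis of this space of polynomials. Writing $c_m=\omega_mx_m$, we see that (16) is equivalent to

$$
\sum_mU_{km}x_m=1\quad\text{for all }k,\qquad U_{km}=\mathcal L_m(\omega_mP_k).
$$

Now

$$
\omega_mP_k(t_m+z)=
\begin{cases}
\displaystyle\prod_{l\ne m}\Big(1+\frac z{t_m-t_l}\Big)&\text{if }k=m,\\[3mm]
\displaystyle\frac z{t_m-t_k}\prod_{l\ne m,k}\Big(1+\frac z{t_m-t_l}\Big)&\text{if }k\ne m.
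\end{cases}
$$

In both cases the Taylor coefficients are bounded in modulus by those of $e^{\Xi z}$. Thus $|\omega_mP_k^{(r)}(t_m)|\le\Xi^r$. By Lemma 2 and (13)–(15),

$$
\max_k\sum_m|U_{km}-1_{\{k=m\}}|\le\sum_m\sum_{r\ge1}8(r+1)(2^{1-i_m}\Xi)^r\le C\epsilon_N.
$$

So (16) has a unique solution, and it satisfies $\max_m|x_m-1|\to0$.

In case (a), $\mathcal L_{-m}(P)=\mathcal L_m(P(-\,\cdot))$. Since $2Q-1$ is odd, uniqueness implies $c_{-m}=-c_m$.

*Step 3: Correlations.* Set

$$
\alpha_m=\frac{c_m/W_m(0)}{c_1/W_1(0)}\in\mathbb R.
$$

Then $\alpha_1=1$, and $\alpha_{-m}=-\alpha_m$ in case (a). We have $|\sin\pi t_m|\le Ch|m|^p$ and $|\sin\pi t_1|\ge h$. Hence Lemmas 2–3 and (15) yield

$$
|\alpha_m|\le C|m|^pe^{-\mu|m|}4^{i_m-j}.
$$

By (14),

$$
\sum_{m:\,i_m\ne j}|\alpha_m|\le C4^{-M}\sum_{m\ge1}m^pe^{-(\mu-d\log4)m}.
$$

We fix $M$ so that the right side is at most $\varepsilon$.

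In case (a), define $\vartheta^+$ by giving level $i_m$ the correlation $\alpha_m$ and the lag $t_m\tau_N$ for $m=1,\dots,Q$. In case (b), define $\vartheta$ in the same way, using all $m\in\{\pm1,\dots,\pm Q\}$. The unused levels get correlation zero and lag $\delta/2$. Since $Q\tau_N\to0$, these parameters belong to $\Theta$. They satisfy (5), and $2^jt_1\sim2^jh\to\infty$.

*Step 4: Cancellation.* Let $V=\sum_m\alpha_mW_m$, where the sum is over all $2Q$ indices. By (16), $V$ has a zero of order at least $2Q-1$ at the origin. It is holomorphic on a neighbourhood of the disc $|y|\le2$. On that disc, (14)–(15) give

$$
|V(y)|\le C\sum_m2^{-i_m}e^{4\pi|t_m|}\le e^{\pi Q/2}.
$$

The Schwarz lemma now implies

$$
\sup_{|y|\le1/2}|V(y)|\le4^{-(2Q-1)}e^{\pi Q/2}\le4e^{-Q}.
$$

The function $\pi^{-2}\cos^2(\pi y)V(y)$ equals $(\Phi_{\vartheta^+}-\Phi_{\vartheta^-})(\frac12+y)$ in case (a), and $\Phi_\vartheta(\frac12+y)$ in case (b). So in each case the two cross-correlation sequences being compared are within $e^{-Q}$ of each other in $\ell^2$.

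In case (b), we finally add $l\tau_N$ to the lags of all the levels $i_m$, where $l$ is an integer nearest to $\theta^*/\tau_N$. This only translates the sequence $\rho_\vartheta$. For large $N$ the parameter stays in $\Theta$, and $|\theta_j-\theta^*|\le\tau_N$.

*Step 5: Total variation.* Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $(Z^\nu_k)_{\nu=1,2;\,0\le k<n}$ under the two laws. Their diagonal blocks are identity matrices. Their off-diagonal blocks are Toeplitz matrices whose operator norms are bounded by the suprema of the aliased cross-spectra. These suprema are $O(2^{M-j})$, because only levels $i\ge j-M$ are active.

Thus all eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/2,3/2]$ for large $N$. Let $\lambda_k\in[1/3,3]$ be the eigenvalues of $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$. The Kullback–Leibler divergence between the two laws is

$$
\frac12\sum_k(\lambda_k-1-\log\lambda_k)\le C\|\Sigma-\Sigma'\|_F^2\le Cne^{-2Q}.
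$$

By Pinsker's inequality, the total variation distance is at most $C\sqrt n\,e^{-(A+1)N}\le\tau_N^A$. ∎

### 6.4 Proof of Corollary 1

Claim (a) follows from Theorem 2, because $N^{1/30}\exp(-N^{1/15})\to0$.

For the other claims, take $\sigma^\nu\equiv1$. Deleting observations independently of $B$ cannot increase total variation distances. For (b), use the pair $\vartheta^\pm$ from Theorem 3(a). The two events $\{|\widetilde\theta_N\mp\theta_j|\le C2^{-j}\tau_N\}$ are disjoint for large $N$, so their probabilities under the respective laws sum to at most $1+o(1)$. For (c), apply the same argument to the two parameters given by Theorem 3(b) with $\theta^*=\pm(\delta+\delta')/2$. ∎

### 6.5 Proof of Proposition 1

In this setting the estimator of [6] is $\tau_N$ times a maximizer of $|\mathcal C(l)|$ over $|l|\le\Gamma_N$, where

$$
\mathcal C(l)=\sum_{|m|<L}\Psi(m)\widehat U(l-m),
$$

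and $\widehat U(l)$ is $\tau_N$ times a sum of $\lfloor T/\tau_N\rfloor$ consecutive products $Z^1_kZ^2_{k+l}$. By [6, Appendix A], the filter satisfies $\sum_m|\Psi(m)|=O(\log L)$. Its transfer function $\sum_m\Psi(m)e(-mx)$ is bounded by 2 and converges to $2\cdot1_{\{1/4<|x|<1/2\}}$ almost everywhere on $[-\frac12,\frac12]$.

The Hanson–Wright inequality [14] and a union bound give $\max_l|\widehat U(l)-T\rho_\vartheta(l)|=O_p(\sqrt{N\tau_N})$ over the lags involved. Also, $u=\theta/\tau_N$ is an integer for large $N$. By (3) we obtain, uniformly in $|l|\le\Gamma_N$,

$$
\frac{\mathcal C(l)}{4T}=\frac1{10}b_1(l+u)+b_2(l-u)+o_p(1),
$$

where

$$
b_1(m)=\int_{1/4}^{1/2}s(x)\cos(2\pi mx)\,dx,\qquad b_2(m)=\int_{1/4}^{1/2}s(1-x)\cos(2\pi mx)\,dx.
$$

Both sequences vanish at infinity, and $|b_1(m)|\le b_1(0)$. Since $s(1-x)\ge s(x)/9$ on $[\frac14,\frac12]$, the value at $l=u$ converges to $b_2(0)\ge b_1(0)/9$. For any fixed $\epsilon>0$, the moduli of the values with $|l\tau_N-\theta|>\epsilon$ are at most $b_1(0)/10+o_p(1)$. Hence the estimator converges in probability to $\theta$. ∎

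## Appendix A: Superharmonic functions outside small discs

A positive superharmonic function in a half-plane may decay linearly towards the boundary. The following lemma shows that the decay has an exponent strictly less than one if the function extends across the boundary outside sufficiently small discs. This gain is what makes the range of levels in Theorem 1 grow with $S$.

**Lemma A.1.** *There are absolute constants $\varepsilon_0\in(0,1/4)$ and $c>0$ such that the following holds for all sufficiently large $S$. Let $\mathcal E$ be a finite union of closed discs with real centres $\xi_m$ and radii $r_m\in(0,2]$ satisfying*

$$
\sum_m\frac1{\log(S^{1/60}/(2r_m))}\le8.7\log S.
$$

*Let $v$ be positive, locally Lipschitz and superharmonic on $\mathbb C\setminus\mathcal E$. Suppose that $v(\bar z)=v(z)$ and that $v\ge v_0$ on $\{|\Im z|\ge\varepsilon_0S\}$. Then*

$$
v(\xi+\sqrt{-1}S^{1/30}/2)\ge c\,v_0S^{-0.928}\qquad\text{for all }\xi\in\mathbb R.
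$$

**Proof.** By translation we may assume $\xi=0$. Set $H=S^{1/60}$, $a=S^{1/30}$ and $\ell=\log(S/a)=\frac{29}{30}\log S$. Note that $8.7\log S=9\ell$.

Let $\eta$ be a Lipschitz function with compact support in $\mathbb C\setminus\mathcal E$. Superharmonicity gives $\int\nabla v\cdot\nabla(\eta^2/v)\ge0$, which can be rewritten as

$$
\int|\eta\nabla\log v-\nabla\eta|^2\le\int|\nabla\eta|^2. \tag{A.1}
$$

In polar coordinates $z=re^{\sqrt{-1}\phi}$, we take $\eta=\zeta(r)\psi(\phi)\chi(z)$, where

$$
\psi(\phi)=|\sin\phi|+\frac1{15},\qquad\chi(z)=1\wedge\min_m\frac{\log^+(|z-\xi_m|/(2r_m))}{\log(H/(2r_m))}.
$$

The function $\zeta$ equals 1 on $[a,S]$, vanishes outside $[a/2,2S]$, and is linear in $\log r$ on the two remaining intervals. Then $\int|\nabla\zeta|^2=O(1)$ and

$$
\int|\nabla\chi|^2\le\sum_m\frac{2\pi}{\log(H/(2r_m))}\le18\pi\ell.
$$

Outside the strip $|\Im z|\le H$ we have $\chi=1$. Since $\int_0^{2\pi}\psi'^2d\phi=\pi$, the $L^2$ norm of $\nabla\eta$ there is at most $\sqrt{\pi\ell}+O(1)$.

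On the part of the strip where $\zeta\ne0$, we have $\psi\le1/15+2H/a$, and the integral of $|\nabla\psi|^2\le|z|^{-2}$ is $O(H/a)$. So the $L^2$ norm of $\nabla\eta$ on the strip is at most $(1/15+o(1))\sqrt{18\pi\ell}+O(1)$. Adding the squares gives, for large $S$,

$$
\int|\nabla\eta|^2\le(1.08\pi+o(1))\ell\le3.4\,\ell. \tag{A.2}
$$

We have $\int_0^{2\pi}\psi^2d\phi=\pi+8/15+2\pi/225>3.702$. Choose $\varepsilon_0$ so that the set $\mathcal A=\{\phi:|\sin\phi|\ge\varepsilon_0\}$ satisfies $\int_{\mathcal A}\psi^2d\phi\ge3.7$.

For large $S$, we have $\eta=\psi(\phi)$ whenever $\phi\in\mathcal A$ and $a\le r\le S$. We keep only the radial component in (A.1) on this region. By (A.2) and the Schwarz inequality along each ray,

$$
\int_{\mathcal A}\psi(\phi)^2\left(\log\frac{v(Se^{\sqrt{-1}\phi})}{v(ae^{\sqrt{-1}\phi})}\right)^2d\phi\le3.4\,\ell^2.
$$

Since $3.4/0.96^2<3.69$, the logarithm is at most $0.96\,\ell=0.928\log S$ on a subset of $\mathcal A$ whose $\psi^2d\phi$-measure is at least $0.01$. By the symmetry of $v$, it follows that

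$$
v(ae^{\sqrt{-1}\phi})\ge v_0S^{-0.928}
$$

on a subset of $\{\sin\phi\ge\varepsilon_0\}$ whose Lebesgue measure is bounded below by a positive absolute constant.

Finally, consider the domain $\{|z|<a,\ \Im z>\varepsilon_0a/2\}$, whose closure misses $\mathcal E$. On the arc $\{\sin\phi\ge\varepsilon_0\}$, its harmonic measure at $\sqrt{-1}a/2$ has a density with respect to $d\phi$ that is bounded away from zero. By scale invariance, this bound is absolute. Since $v$ is positive and superharmonic, $v(\sqrt{-1}a/2)\ge c\,v_0S^{-0.928}$. ∎

## References

[1] Batenkov, D., Demanet, L. and Mhaskar, H. N. (2018). Stable soft extrapolation of entire functions. arXiv:1806.09749.

[2] Carleman, T. (1926). *Les fonctions quasi analytiques*. Gauthier-Villars.

[3] Donoho, D. L. (1992). Superresolution via sparsity constraints. *SIAM J. Math. Anal.* 23, 1309–1331.

[4] Hansen, L. P. and Sargent, T. J. (1983). The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica* 51, 377–387.

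[5] Hayashi, T. and Koike, Y. (2018). Wavelet-based methods for high-frequency lead-lag analysis. *SIAM J. Financial Math.* 9, 1208–1248. arXiv:1612.01232.

[6] Hayashi, T. and Koike, Y. (2017). Multi-scale analysis of lead-lag relationships in high-frequency financial markets. arXiv:1708.03992 (revised version).

[7] Hoffmann, M., Rosenbaum, M. and Yoshida, N. (2013). Estimation of the lead-lag parameter from non-synchronous data. *Bernoulli* 19, 426–461.

[8] Koike, Y. (2016). On the asymptotic structure of Brownian motions with a small lead-lag effect. arXiv:1601.03614.

[9] Mandelbrojt, S. (1935). *Séries de Fourier et classes quasi-analytiques de fonctions*. Gauthier-Villars.

[10] Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14, 577–591.

[11] Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5, 663–717.

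[12] Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* 8, 225–248.

[13] Shiotani, T., Hayashi, T. and Koike, Y. (2026). On lead-lag estimation of non-synchronously observed point processes. arXiv:2601.01871.

[14] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
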